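\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PI}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\vn}{\varepsilon}
\newcommand{\gi}{g^{\leftarrow}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\prooflem}[1]{\noindent\textbf{Proof of Lemma \ref{#1}.}}
\newcommand{\prooftheo}[1]{\noindent\textbf{Proof of Theorem \ref{#1}.}}

\title{\bf An Asymptotic Tax Identity for fBm\\ with Surplus Dependent Tax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Let $Y$ be a fractional Brownian motion with Hurst index $H\in(0,1)$ and a negative linear trend, and let $I$ be the running maximum of $-Y$. The process $u-Y(t)-\int_0^{I(t)}\gamma(x)dx$ is the surplus of an insurer whose loss-carry-forward tax rate depends on the profit made so far. We find the exact asymptotics of its ruin probability as $u\to\infty$, uniformly over all measurable $\gamma:[0,\infty)\to[0,1]$ and all time horizons. For rates bounded by a constant smaller than one, the Piterbarg constant of the flat tax model is replaced by a nonlinear functional of $\gamma$. If $H>1/2$, the horizon is infinite and the profit after tax grows like $x^\rho$ with $\rho\in(0,1)$, then tax multiplies the ruin probability by a power of $u$, with a phase transition at $\rho=2H-1$.

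\section{Introduction}

Let $\{X(t),t\ge0\}$ be a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. Fix $c>0$ and put
$$Y(t)=X(t)-ct,\qquad I(t)=-\inf_{s\in[0,t]}Y(s).$$
A \emph{tax schedule} is a measurable function $\gamma:[0,\infty)\to[0,1]$. Out of a profit $x$, the amount $\bar\gamma(x)=\int_0^x\gamma(z)dz$ is paid as tax and $g(x)=x-\bar\gamma(x)$ is retained. The $\gamma$-reflected process and its \emph{ruin probability} are
\begin{equation}\label{W}
W_\gamma(t)=Y(t)+\bar\gamma(I(t)),\qquad \psi_{\gamma,T}(u)=\PP\Big(\sup_{0\le t\le T}W_\gamma(t)>u\Big),\quad T\in(0,\infty].
\end{equation}
Both $\gamma$ and $T$ may depend on $u$. Thus rates which are functions of the record pre-tax surplus $u+I(t)$ are included; see \cite{ALW} for the passage to functions of the taxed surplus.

For L\'evy input this model is well understood. The tax identity of Albrecher and Hipp \cite{AH} was extended to surplus dependent rates in \cite{ABBR,KZ}, and Griffin \cite{Gr} studied general tax structures under the Cram\'er condition. For $H=1/2$ the identity reads (see \cite{Le,KZ})
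\begin{equation}\label{BM}
\psi_{\gamma,\infty}(u)=1-\exp\Big(-\int_0^\infty\frac{2c\,dx}{e^{2c(u+g(x))}-1}\Big).
\end{equation}
These results rely on the Markov property, which fBm lacks for $H\ne1/2$.

For $H\neq1/2$, the exact asymptotics known to us concern constant rates. Hashorva, Ji and Piterbarg \cite{HJP} proved that $\psi_{\gamma,T}(u)/\psi_{0,T}(u)$ converges for fixed $\gamma\in(0,1)$ and $T$. Liu, Hashorva and Ji \cite{LHJ} allowed three families of horizons $T_u$, and D\c ebicki, Hashorva and Liu \cite{DHL} treated a wide class of Gaussian inputs with stationary increments. For $\gamma=0$ we refer to \cite{HP99,BPP,DL}. For $\gamma=1$ and the related storage process we refer to \cite{Pi01,HP04,BL}, and to \cite{DK} for an integral test with deterministic boundaries.

With a constant rate, ruin means that the Gaussian field $Y(t)-\gamma Y(s)$ exceeds $u$. For a general schedule the corresponding field is not Gaussian. Theorem \ref{main} nevertheless gives an asymptotic counterpart of \eqref{BM} for every $H$, uniformly in the schedule and in the horizon. The schedule need not be continuous, monotone or bounded away from one. Theorem \ref{equiv} derives two tax equivalences from it, the first of which contains the main theorem of \cite{LHJ}.

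As in \cite{Le,KZ}, we view ruin as the crossing of the barrier $u+g(I(t))$ by the drawdown $W_1=Y+I$. The main new step is a uniform description of the profit $I$ at which a large drawdown occurs. The single-level estimates follow the double sum method of Pickands and Piterbarg \cite{Pit}. The decoupling of distant time intervals combines the classical comparison with a common Gaussian factor (see, e.g., \cite{MY}) with a small shift of the levels, in the spirit of \cite{Mu}.

Section 2 states the results and Section 3 proves them. The Appendix collects the general Gaussian tools.

\section{Main Results}

Let $\Psi$ be the tail function of an $N(0,1)$ random variable and let $t_0=H/(c(1-H))$. The Pickands and Piterbarg constants (see \cite{Pit}) are the positive finite numbers
$$\HH_{2H}=\lim_{S\to\infty}\frac1S\,\EE\sup_{s\in[0,S]}e^{\sqrt2X(s)-s^{2H}},\qquad
\PI_{2H}^b=\EE\sup_{s\ge0}e^{\sqrt2X(s)-(1+b)s^{2H}},\quad b>0.$$
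We first recall the result to be extended.

\begin{theo}[{\cite[Theorem 2.2]{LHJ}}]\label{old}
Let $\gamma\in(0,1)$ be constant and let $u\to\infty$.

i) If $T_u/u\to s_0\in[0,t_0)$ and $c_0=cs_0/(1+cs_0)$, then $\psi_{\gamma,T_u}(u)/\psi_{0,T_u}(u)$ tends to $\PI_{2H}^{(1-\gamma)/\gamma}$, $\frac{2-2c_0}{2-2c_0-\gamma}$ or $1$, according as $H<1/2$, $H=1/2$ or $H>1/2$.

ii) If $(T_u-t_0u)/u^H$ has a limit in $(-\infty,\infty]$, then this ratio tends to $\PI_{2H}^{(1-\gamma)/\gamma}$.
\end{theo}

General schedules require truncated versions of these constants. For $\mu\ge0$ and $y\in(0,\infty]$ put
$$M_\mu=\sup_{s\ge0}\big(\sqrt2X(s)-s^{2H}-\mu s\big),\qquad \PI(\mu,y)=\EE\big(e^{M_\mu};M_\mu\le y\big),\qquad
\HH(\mu,y)=\frac{\PI(\mu,y)}{\int_0^{y^{1/(2H)}}e^{-\mu s}ds},$$
with the convention $\HH(0,\infty)=\HH_{2H}$. To a level $v>0$ and a horizon $T$ we attach
\begin{gather*}
\tau=\min(T,t_0v),\quad m=\frac{v+c\tau}{\tau^H},\quad \theta=\frac{m}{\tau^H},\quad q=\frac{c\tau}{v+c\tau}\in(0,H],\quad \Delta=\Big(\frac{\sqrt2}{\theta}\Big)^{1/H},\\
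\mu=2^{1/(2H)}(H-q)m^{2-1/H}\ \text{ if }H\ge1/2,\qquad \mu=0\ \text{ if }H<1/2.
\end{gather*}
We write $m_v,\theta_v$ and so on when the level matters. The function
$$\phi(s)=\tfrac12\big(s^{2H}+1+2Hs-(1+s)^{2H}\big),\quad s\ge0,$$
is strictly increasing, with $\phi(s)\sim s^{2H}/2$ at $0$ and $\phi(s)\sim Hs$ at $\infty$. For $x\in(0,\infty]$ define
\begin{equation}\label{F}
\sigma_v(x)=\tau\phi^{-1}\Big(\frac{x}{v+c\tau}\Big),\qquad
F(v,x)=\frac{\HH(\mu,\theta x)\HH(\mu,\infty)}{\Delta^2}\int_0^T\min(\sigma_v(x),T-r)\,\Psi\Big(\frac{v+cr}{r^H}\Big)dr.
\end{equation}
One may think of $F(v,x)$ as the mean number of drawdowns above $v$ that occur by time $T$ and before the profit passes $x$. The schedule enters the next result only through $\gi(z)=\sup\{x\ge0:g(x)\le z\}\in[z,\infty]$.

\begin{theo}\label{main}
Let $H\in(0,1)$, $c>0$ and
$$\Lambda_{\gamma,T}(u)=\int_u^\infty\theta_v\,F\big(v,\gi(v-u)\big)\,dv\in(0,\infty].$$
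Then, as $u\to\infty$,
$$\psi_{\gamma,T}(u)=\big(1-e^{-\Lambda_{\gamma,T}(u)}\big)(1+o(1))$$
uniformly over all measurable $\gamma:[0,\infty)\to[0,1]$ and all $T\in(0,\infty]$.
\end{theo}

The following theorem compares the models with and without tax. In it $\theta,\mu,\Delta$ are taken at the level $u$.

\begin{theo}\label{equiv}
i) Let $H\in(0,1)$ and fix $\gamma^*<1$. Uniformly over all schedules $\gamma\le\gamma^*$ and all $T\in(0,\infty]$,
\begin{equation}\label{eq1}
\psi_{\gamma,T}(u)=\EE\exp\big(\theta\,\bar\gamma(M_\mu/\theta)\big)\,\psi_{0,T}(u)(1+o(1)),\quad u\to\infty.
\end{equation}
ii) Let $H>1/2$ and $T=\infty$. Fix a schedule with $g(x)\sim bx^\rho$ as $x\to\infty$, where $b>0$ and $\rho\in(0,1)$. Then
\begin{equation}\label{eq2}
\frac{\psi_{\gamma,\infty}(u)}{\psi_{0,\infty}(u)}\sim\frac{\HH_{2H}}{\Delta}\int_0^\infty e^{-z}\sigma_u\Big(\Big(\frac{z}{b\theta}\Big)^{1/\rho}\Big)dz\sim \mathcal{C}u^\alpha,\quad u\to\infty,
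\end{equation}
for a constant $\mathcal C\in(0,\infty)$, where
$$\alpha=\frac{(2H-1)(1-\rho)}{2H\rho}\ \text{ if }\rho\ge2H-1,\qquad \alpha=\frac{(2H-1)(H-\rho)}{H\rho}\ \text{ if }\rho<2H-1.$$
\end{theo}

\noindent{\bf Remarks.} {\it a) For constant $\gamma$ the factor in \eqref{eq1} is $\EE e^{\gamma M_\mu}$, and $\EE e^{\gamma M_0}=\PI_{2H}^{(1-\gamma)/\gamma}$ by self-similarity. In case ii) of Theorem \ref{old} we have $\mu\to0$. In case i), $\mu$ tends to $0$, $1-2c_0$ or $\infty$, according as $H<1/2$, $H=1/2$ or $H>1/2$. For $H=1/2$ the variable $M_\mu$ is exponential with rate $1+\mu$. Hence Theorem \ref{old} is a special case of \eqref{eq1}. The horizons left open in Remark b) of \cite{LHJ} are covered as well.

b) Let $T=\infty$ and fix a schedule $\gamma\le\gamma^*<1$ which has limits $\gamma(0+)$ and $\gamma(\infty)$. Here $\theta$ is a multiple of $u^{1-2H}$. So $\psi_{\gamma,\infty}(u)/\psi_{0,\infty}(u)$ tends to $\EE e^{\gamma(0+)M_0}$ if $H<1/2$ and to $\EE e^{\gamma(\infty)M_0}$ if $H>1/2$. Only the lowest tax bracket matters in the first case, and only the highest in the second.

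c) For $H=1/2$ and $T=\infty$ one finds $F(v,x)=2cxe^{-2cv}$ and $\Lambda_{\gamma,\infty}(u)=2c\int_0^\infty e^{-2c(u+g(x))}dx$, in agreement with \eqref{BM}. As this example shows, $\Lambda_{\gamma,T}(u)$ need not be small.}

\section{Proofs}

Below, $C$ and $c_1$ are positive constants which may change from line to line, and $\asymp$ means that the ratio lies between two such constants. We write $o_S(1)$ for a term that vanishes when first the level and then $S$ tend to infinity. Uniform statements are proved along an arbitrary sequence of parameters, and we pass to subsequences freely.

Ruin occurs if and only if $W_1(t)>u+g(I(t))$ for some $t\le T$. We therefore study
$$Q(x)=\sup\{W_1(t):\ t\le T,\ I(t)\le x\},\qquad G=\{Q(x)>v\}.$$
Until the end of the proof of Lemma \ref{three} we measure time in units of $\tau$ and space in units of $\tau^H$. By self-similarity we may then take $Y(t)=X(t)-mqt$, the level $m(1-q)$ and the horizon $L=T/\tau\ge1$. Put
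\begin{gather*}
\kappa=H-q,\quad y=\theta x,\quad \sigma=\phi^{-1}(y/m^2),\quad f(r)=\frac{1-q+qr}{r^H},\\
\delta=\Big(\frac{\sqrt2}{m}\Big)^{1/H},\quad \ell=\frac1{m+m^2\kappa},\quad \eta=\frac{\log m}{m},\quad P_0=\Big(1+\frac\ell\delta\Big)\Psi(m).
\end{gather*}
The only relation between $m,q,L,y$ that we use is that $L=1$ if $\kappa>0$. As $m\to\infty$,
\begin{equation}\label{scales}
m^2\delta^{2H}=2,\qquad m\delta\log m\to0,\qquad \delta/\ell=m^2\kappa\delta+o(1)=\mu+o(1).
\end{equation}
We have $F(v,x)=\HH(\mu,y)\HH(\mu,\infty)N(\sigma)$, where
$$N(a)=\delta^{-2}\int_0^L\min(a,L-r)\Psi(mf(r))dr;\qquad\text{put also}\quad N_0=\delta^{-1}\int_0^L\Psi(mf(r))dr.$$

Let $r\le L$. Since $f(1)=1$ and $f'(r)=r^{-H-1}(q(1-H)(r-1)-\kappa)$,
\begin{equation}\label{flow}
f(r)-1\ge\begin{cases}c_1(\kappa|r-1|+|r-1|^2),&|r-1|\le1/2,\\ c_1\max(1,r^{1-H}),&|r-1|\ge1/2.\end{cases}
\end{equation}
Also $\Psi(mf(r))\le e^{-m^2(f(r)-1)}\Psi(m)$, which is at most $Ce^{-c_1|r-1|/\ell}\Psi(m)$ in the first case of \eqref{flow}. By Taylor's formula, for fixed $R$ and uniformly in $|r-1|\le R\ell$,
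\begin{equation}\label{taylor}
\Psi(mf(r))\sim\Psi(m)\exp\big(-m^2\kappa(1-r)-\tfrac12H(1+H-2q)m^2(1-r)^2\big).
\end{equation}
As $\min(a,L-r)\le(1+|r-1|/\ell)\min(a,L-1+\ell)$, it follows that
\begin{equation}\label{order}
N_0\asymp\frac\ell\delta\Psi(m),\qquad N(a)\asymp N_0\,\frac{\min(a,L-1+\ell)}{\delta},
\end{equation}
and that the range $|r-1|>R\ell$ carries a fraction $o_R(1)$ of these integrals when they are finite.

If $\mu\to\mu_0\in(0,\infty]$, then $L=1$, $\ell\sim\delta/\mu$ and $\Psi(mf(1-z\ell))\sim e^{-z}\Psi(m)$. Thus
\begin{equation}\label{Nmu}
N_0\sim\Psi(m)/\mu,\qquad N(\sigma)\sim\Psi(m)\mu^{-2}(1-e^{-\sigma/\ell}).
\end{equation}
For bounded $y$ we have $\sigma\sim\delta y^{1/(2H)}$, whereas $\sigma/\delta\to\infty$ if $y\to\infty$. If $\mu\to0$ and $y$ is bounded, then $\sigma=o(\ell)$ and $N(\sigma)\sim N_0\sigma/\delta$. Altogether,
\begin{equation}\label{Nloc}
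N(\sigma)\sim N_0\int_0^{y^{1/(2H)}}e^{-\mu s}ds\qquad\text{if $y$ is bounded or $\liminf\mu>0$.}
\end{equation}

For $p=(s,t)$ with $0\le s<t\le L$ and lag $r=t-s$, let $\xi(p)=(X(t)-X(s))/r^H$. We call $p$ a \emph{crossing} if $Y(t)-Y(s)$ exceeds the level, that is, if $\xi(p)>mf(r)$. Its \emph{mark} is $V(s)=-mY(s)$. We shall often use the following observation:
\begin{equation}\label{obs}
\parbox{0.85\textwidth}{$W_1(t)$ exceeds the level if and only if some $(s,t)$ is a crossing. In that case $(s^*,t)$ is a crossing with mark $mI(t)$, where $s^*$ minimizes $Y$ on $[0,t]$.}
\end{equation}
Let $E(D)$ be the event that the set $D$ contains a crossing, and $E_a$ the event that there is a crossing with $s\le a$. The \emph{cell} $D_{ij}$ consists of the pairs $p\in[i\delta,(i+1)\delta]\times[j\delta,(j+1)\delta]$ with $|r-1|\le\eta$. On it
$$\Psi(mf(r))\le C\omega_{ij}\Psi(m),\quad\text{where}\quad\omega_{ij}=\exp\Big(-c_1\frac{|(j-i)\delta-1|}{\ell+\delta}\Big)\quad\text{and}\quad\sum_j\omega_{ij}\Psi(m)\le CP_0.$$

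Part d) of the next lemma says that the mark of a crossing which starts late is nearly deterministic.

\begin{lem}\label{bounds}
The following hold for large $m$.

a) A crossing with $s\le a$ and $|r-1|\ge\eta$ exists with probability at most $C(1+a)\Psi(m)e^{-c_1\log^2m}$.

b) $\PP(E(D_{ij}))\le C\omega_{ij}\Psi(m)$.

c) $\PP(E(D_{ij})\cap E(D_{i'j'}))\le C(\omega_{ij}+\omega_{i'j'})\Psi(m)\exp\big(-c_1\min(m^2,|i-i'|^{2H}+|j-j'|^{2H})\big)$.

d) Let $\mu\to0$ and $L\le m^C$, and fix $\vn>0$. A crossing with $s\ge S\delta$ and $|V(s)-m^2\phi(s)|>\vn m^2\phi(s)$ exists with probability $o_S(1)P_0$.
\end{lem}

\prooflem{bounds} For lags in $[1/2,3/2]$,
\begin{equation}\label{corr}
1-\EE\xi(p)\xi(p')\asymp\min(1,|p-p'|^{2H}).
\end{equation}
Indeed, by \eqref{cov} the left side is equivalent to $(|s-s'|^{2H}+|t-t'|^{2H})/(2r^{2H})$ as $|p-p'|\to0$, and tends to $1$ as $|p-p'|\to\infty$. The intermediate range follows from stationarity of increments, compactness and nondegeneracy of fBm. Now b) follows from Lemma \ref{A1}.

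a) By stationarity of increments it suffices to consider $s\in[0,1]$ and $r\le L$. The field $(X(s+r)-X(s))/(1-q+qr)$ has a bounded expected supremum, since $L=1$ or $q=H$. For $|r-1|\ge1/2$ its variance is at most $1-c_1$, and the Borell--TIS inequality applies. The range $\eta\le|r-1|\le1/2$ is covered by $C\delta^{-2}$ squares of side $\delta$. On each of them use Lemma \ref{A1} with the threshold $m(1+c_1\eta^2)$.

c) By b) we may assume $|i-i'|+|j-j'|>4$. Put $\varrho=c_1\min(1,\delta^{2H}(|i-i'|^{2H}+|j-j'|^{2H}))$ with $c_1$ small, and let $b$ be the minimum of $mf$ on the two cells. By \eqref{corr} the field $(\xi(p)+\xi(p'))/(2\sqrt{1-\varrho})$ has variance at most one on $D_{ij}\times D_{i'j'}$. On the event in question it exceeds $b/\sqrt{1-\varrho}\ge\sqrt{b^2+\varrho m^2}$. Apply Lemma \ref{A1} and \eqref{psi}.

d) Put
$$\beta(p)=\EE X(s)\xi(p)=\frac{(s+r)^{2H}-s^{2H}-r^{2H}}{2r^H},\qquad \chi(p)=X(s)-\beta(p)\xi(p).$$
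Consider a cell with $i\ge1$. Let $\bar s=(i+1)\delta$, $z=\min(m,i^H)^{1/2}$ and $b=\min_{D_{ij}}mf$. On this cell $\chi(p)$ is uncorrelated with $\xi(p)$, and in the $L^2$ norm
$$\|\chi(p)\|\le\bar s^H,\qquad \|\chi(p)-\chi(p')\|\le C(1+\bar s^H)|p-p'|^H.$$
As $z\le m\min(1,\bar s^H)$, Lemma \ref{A1} applies to the two fields $(b\xi\pm z\bar s^{-H}\chi)/\sqrt{b^2+z^2}$ with the threshold $\sqrt{b^2+z^2}$. It also applies to $\xi$ with the threshold $b+z$. Hence, outside an event of probability $C\omega_{ij}\Psi(m)e^{-z^2/2}$, every crossing in the cell satisfies
$$|\chi(p)|\le z\bar s^H,\qquad 0\le\xi(p)-m\le Cm\eta+z.$$
Now $V(s)=m^2(qs-\beta)-m\beta(\xi-m)-m\chi$. At $r=1$ we have $qs-\beta=\phi(s)-\kappa s$. Moreover $|\beta|\le s^H$ and $|\beta|+|\partial_r\beta|\le C(\phi(s)+s)$. Therefore such a crossing satisfies
$$\Big|\frac{V(s)}{m^2\phi(s)}-1\Big|\le C\eta+C(\kappa+\eta)\frac{s}{\phi(s)}+\frac{2z\bar s^H}{m\phi(s)}.$$
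The last term is at most $Cz/(m\min(1,s^H))\le C/z$. The middle term tends to zero uniformly. For $H\ge1/2$ this follows from $s/\phi(s)\le C\delta^{1-2H}\le Cm^2\delta$ and \eqref{scales}. For $H<1/2$ we have $s/\phi(s)\le C\min(1,s^{1-2H})$, and $\kappa>0$ forces $s\le\eta$. So for large $S$ the probability in d) is at most
$$CP_0\sum_{S-1\le i\le L/\delta}e^{-\min(m,i^H)/2}+o(\Psi(m))=o_S(1)P_0,$$
where a) accounts for the crossings outside the cells. \QED

Let $\PI_S(\mu,y)$ be defined like $\PI(\mu,y)$, with the supremum taken over $[0,S]$. Set $\PI_S(\infty,y)=\PI(\infty,y)=1$. In the next two lemmas $m\to\infty$, $\mu\to\mu_0\in[0,\infty]$ and $y\to y_0\in(0,\infty]$.

\begin{lem}\label{local}
Fix $R,S,S'>0$. Let $D=[s_1,s_1+S\delta]\times[t_1-S'\delta,t_1]$ with $s_1\ge0$, $t_1\le L$ and $|r-1|\le R\ell$, where $r=t_1-s_1$. Uniformly in such $D$,
$$\PP\Big(E(D),\ \sup_{s\in[s_1,s_1+S\delta]}V(s)-V(s_1)\le y\Big)\sim\PI_S(\mu_0,y_0)\PI_{S'}(\mu_0,\infty)\Psi(mf(r)).$$
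\end{lem}

\prooflem{local} Put $b=mf(r)$, $Z_1(a)=V(s_1+a\delta)-V(s_1)$ and $Z_2(a)=V(t_1)-V(t_1-a\delta)$. Given $\xi(s_1,t_1)=b+z/m$, the event is
$$\Big\{r^Hz+\sup_{[0,S]}Z_1+\sup_{[0,S']}Z_2>0,\quad \sup_{[0,S]}Z_1\le y\Big\}.$$
The increments of $X$ over $[s_1,s_1+a\delta]$ and over $[t_1-a\delta,t_1]$ have the same covariance with $\xi(s_1,t_1)$, namely
$$\nu(a)=r^{-H}\big(a^{2H}m^{-2}+Hr^{2H-1}a\delta+O(\delta^2)\big)=o(1/m).$$
Since $Hr^{H-1}f(r)-q=\kappa+O(1/m)$ and $m\delta\to0$, both conditional means equal
$$m^2qa\delta-(m^2f(r)+z)\nu(a)=-a^{2H}-\mu a+o(1)(1+|z|).$$
Conditioning changes the covariances by $o(1)$, and by \eqref{cov} the covariance of $Z_1$ and $Z_2$ is $O(m^2\delta^2)$. The increments have conditional variance at most $2|a-a'|^{2H}$. Hence the centered conditional processes converge weakly, in the uniform topology, to two independent copies of $\sqrt2X$. The two suprema thus converge in law to independent variables $M,M'$. These are the suprema of $\sqrt2X(a)-a^{2H}-\mu_0a$ over $[0,S]$ and $[0,S']$, and they are $0$ if $\mu_0=\infty$.

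The density of $z$ divided by $\Psi(b)$ tends to $e^{-z}$ and is at most $2e^{-zb/m}$, where $b/m\to1$. For $z<0$ the conditional probability is at most $Ce^{-c_1z^2}$ by the Borell--TIS inequality. By Lemma \ref{A2} and dominated convergence, the probability divided by $\Psi(b)$ tends to
$$\int_{\mathbb R}e^{-z}\PP(z+M+M'>0,\ M\le y_0)dz=\EE(e^M;M\le y_0)\,\EE e^{M'}.$$
This is the claim. \QED

\begin{lem}\label{three}
Let $L\le m^C$.

i) If $\mu_0>0$, then $\PI(\mu_0,\infty)<\infty$ and $\PP(G)\sim\PI(\mu_0,y_0)\PI(\mu_0,\infty)\Psi(m)$.

ii) If $\mu_0=0$ and $a/\delta\to\infty$, then $\PP(E_a)\sim\HH_{2H}^2N(a)$.

iii) If $\mu_0=0$ and $y_0=\infty$, then $\PP(G)\sim\HH_{2H}^2N(\sigma)$.

iv) If $\mu_0=0$ and $y_0<\infty$, then $\PP(G)\sim\PI(0,y_0)\HH_{2H}N_0$.
\end{lem}

\prooflem{three} The letters a)--d) refer to Lemma \ref{bounds}, and $S,S'$ are integers. By a), crossings outside the cells have probability $o(\Psi(m))$. The number of cells is polynomial in $m$. Summing c) therefore gives, uniformly in $a$ and $S\ge0$,
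\begin{equation}\label{two}
\PP(\text{there are crossings with }s\le a\text{ and }s'\ge a+S\delta)\le CP_0\sum_{n\ge S}(n+1)e^{-c_1n^{2H}}+o(\Psi(m)).
\end{equation}

i) Here $L=1$, $\ell=O(\delta)$ and $1-r=s+(1-t)$. By b), a crossing exists with probability at most $C\Psi(m)$, and a crossing outside $D=[0,S\delta]\times[1-S\delta,1]$ exists with probability $o_S(1)\Psi(m)$. If there is none outside $D$, then by \eqref{obs} the event $G$ coincides with $E(D)\cap\{\sup_{[0,S\delta]}V\le y\}$. Apply Lemma \ref{local} and let $S\to\infty$. The choice $y=\infty$ shows that $\PI_S(\mu_0,\infty)$ is bounded in $S$.

ii) Now $\delta=o(\ell)$, so $P_0\asymp N_0=o(N(a))$ by \eqref{order}. Group the grid squares into square tiles of side $S\delta$, and let
$$\mathcal R=\{(s,t):0\le s\le a,\ t\le L,\ |t-s-1|\le R\ell\},\quad R\ge1.$$
Its area satisfies $|\mathcal R|\delta^{-2}\Psi(m)\le C_RN(a)$. It is convex and contains a disc of radius $c_1\min(a,\ell)$, which is much larger than $\delta$. So the tiles meeting its boundary have area $o(|\mathcal R|)$. Summing b) as in the derivation of \eqref{order}, we see that crossings outside the tiles contained in $\mathcal R$ have probability $o_R(1)N(a)$.

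For the tiles $D\subset\mathcal R$, Lemma \ref{local} and \eqref{taylor} give the Riemann sum
$$\sum_D\PP(E(D))=\big(\PI_S(0,\infty)/S\big)^2N(a)(1+o_R(1)).$$
By c), a cell lying $n$ steps from the boundary of its tile contributes at most $C\Psi(m)(e^{-c_1n^{2H}}+e^{-c_1m^2})$ to $\sum_{D\ne D'}\PP(E(D)\cap E(D'))$. This double sum is thus at most $C_RN(a)/S$ for large $m$. Apply the Bonferroni inequalities and let $m$, $S$, $R$ tend to infinity in this order.

iii) If $y=\infty$, then $G=E_\infty$ and ii) applies. Otherwise fix $\vn\in(0,1)$. By the behaviour of $\phi$ at $0$ and $\infty$, there is $\vn'>0$ such that
$$(1+\vn')\phi((1-\vn)s)<\phi(s)<(1-\vn')\phi((1+\vn)s),\quad s>0.$$
Fix a large $S$. By b), d) and \eqref{two}, the following hold outside an event of probability $O(P_0)=o(N(\sigma))$. Every crossing has $s>S\delta$ and a mark between $(1\pm\vn')m^2\phi(s)$, and there are no crossings with $s\le(1-\vn)\sigma\le s'$. As $y=m^2\phi(\sigma)$, \eqref{obs} then gives
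$$E_{(1-\vn)\sigma}\subset G\subset E_{(1+\vn)\sigma}.$$
The function $N$ is concave and nondecreasing with $N(0)=0$, so $|N((1\pm\vn)\sigma)/N(\sigma)-1|\le\vn$. Now use ii) and let $\vn\to0$.

iv) Let $G_S=E_{2S\delta}\cap\{\sup_{[0,2S\delta]}V\le y\}$. Note that $m^2\phi(S\delta)\to S^{2H}$. By d) and \eqref{two}, outside an event of probability $o_S(1)P_0$, every crossing with mark at most $y$ has $s<S\delta$, and there are no crossings with $s\le S\delta$ and $s'\ge2S\delta$. By \eqref{obs}, $G$ and $G_S$ coincide there.

To evaluate $\PP(G_S)$, argue as in ii) with the tiles $[0,2S\delta]\times[kS'\delta,(k+1)S'\delta]$, keeping the restriction on $V$. By Lemma \ref{local} the single sum is
$$\PI_{2S}(0,y_0)\,\frac{\PI_{S'}(0,\infty)}{S'}\,N_0(1+o_R(1)).$$
The omitted cells contribute $S\,o_R(1)N_0$, and the double sum is at most $C_RSN_0/S'$. Let $m$, $S'$, $R$, $S$ tend to infinity in this order. \QED

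We return to the original units. Direct differentiation gives
\begin{equation}\label{deriv}
\frac{d}{dv}\frac{m_v^2}{2}=\theta_v,\qquad v\theta_v=(1-q)m_v^2.
\end{equation}
Hence $m_v/v^{1-H}$ is nondecreasing. It equals a constant independent of $T$ for $v\le T/t_0$. In particular $m_v\to\infty$ uniformly in $T$. From now on
$$K=2+\frac4{1-H},\qquad F_0(v)=\HH(\mu,\infty)N_0.$$

\begin{lem}\label{onelevel}
Fix $\vn>0$. As $v\to\infty$, uniformly in $T\in(0,\infty]$ and $x\in[\vn/\theta_v,\infty]$:

a) $F(v,x)\ge c_1\Psi(m)$, and $F(v,zx)\le Cz^CF(v,x)$ for all $z\ge1$;

b) if $\min(T,x/c)\le v^K$, then $\PP(Q(x)>v)\sim F(v,x)\le m^C\Psi(m)$;

c) $F(v+z/\theta_v,x)=e^{-z}F(v,x)(1+o(1))$ for bounded $z$;

d) $F(v,x')\le(1+o(1))F(v,x)$ for all $x'\in(0,x]$.
\end{lem}

\prooflem{onelevel} Let $\mathcal M$ be $\{0\}$, $[0,1]$ or $[0,\infty]$, according as $H<1/2$, $H=1/2$ or $H>1/2$. This set contains all values of $\mu$. Put $h(\mu,y)=\HH(\mu,y)/(1+\mu)$ and $h(\infty,y)=1$. By Lemma \ref{three}, \eqref{Nmu} and \eqref{Nloc},
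\begin{equation}\label{contconv}
\frac{\PP(G)}{(1+\mu)^2N(\sigma)}\to h(\mu_0,y_0)h(\mu_0,\infty)
\end{equation}
along every sequence of rescaled models with $m\to\infty$, $L\le m^C$ and $(\mu,y)\to(\mu_0,y_0)\in\mathcal M\times(0,\infty]$. Every point of this set is the limit of such a sequence with $L=1$. A diagonal argument shows that the limit in \eqref{contconv} is continuous on $\mathcal M\times(0,\infty]$. It is positive by Lemma \ref{A2}. Taking first $y_0=\infty$, we conclude that $h$ is continuous and positive. In particular $h\asymp1$ on the compact set $\mathcal M\times[\vn,\infty]$.

a) We now have $F\asymp(1+\mu)^2N(\sigma)$ and $\sigma\ge c_1\delta$. The first claim follows from \eqref{scales} and \eqref{order}. The second follows from the concavity of $N$ and from $\phi^{-1}(zs)\le Cz^C\phi^{-1}(s)$.

b) If $T\le2v^K$, then $L\le m^C$, and we use \eqref{contconv}, the continuity of $h$ and \eqref{order}. If $T>2v^K$, then $x\le cv^K$. Replacing $T$ by $2v^K$ changes the probability by at most
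\begin{equation}\label{trunc}
\PP(I(2v^K)\le cv^K)\le\PP(X(2v^K)\ge cv^K)\le e^{-v^2}=o(\Psi(m)).
\end{equation}
It changes $F$ by a factor $1+o(1)$, because $\sigma_v(x)\le\sigma_v(cv^K)\sim v^K$.

c) By \eqref{deriv} the shift multiplies $v,\tau,m,\theta,q,\Delta$ by $1+O(m^{-2})$. So it multiplies $1+\mu$, $\sigma_v(x)$ and both factors $\HH$ in \eqref{F} by $1+o(1)$. For both levels the integral in \eqref{F} is asymptotically carried by $|r/\tau-1|\le\eta$. There the shift multiplies $\Psi((v+cr)/r^H)$ by $e^{-z}(1+o(1))$.

d) By \eqref{Nloc},
\begin{equation}\label{Floc}
F(v,x')\sim\PI(\mu,\theta x')F_0(v)\qquad\text{if $\theta x'$ is bounded or $\liminf\mu>0$.}
\end{equation}
Since $\PI(\mu,\cdot)$ is nondecreasing, only the case $\mu\to0$, $\theta x\to\infty$ remains. If $\theta x'\to\infty$ too, use the continuity of $h$ and the monotonicity of $N$. If $\theta x'$ is bounded, then $F(v,x')=O(N_0)=o(F(v,x))$ by \eqref{order}. \QED

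For long time intervals we need the rate
$$\lambda(v)=\frac{\HH_{2H}^2}{\sqrt{H(1-H)}}\,\frac{\tau}{\Delta^2m^2}\,e^{-m^2/2}.$$
Let $v\le\sqrt T$ and $v\to\infty$. Then $q=H$, and $\sigma_v(x)\sim x/c$ as $x/v\to\infty$. So \eqref{taylor} gives
\begin{equation}\label{Flong}
F(v,x)=\lambda(v)\min(T,x/c)(1+o(1))\qquad\text{if }\min(T,x/c)\ge v^2.
\end{equation}
For an interval $J$ let $A(J,v)=\{Y(t)-Y(s)>v\text{ for some }s\in J,\ t\ge s\}$. Use stationarity of increments, Lemma \ref{bounds} a) with $L=\infty$, and Lemma \ref{three} ii) with $a=|J|/\tau$ and $L=a+2$. This yields the first relation below, and the second follows by subadditivity:
\begin{equation}\label{AJ}
\PP(A(J,v))\sim\lambda(v)|J|\ \text{ if }v\le|J|\le v^K,\qquad \PP(A(J,v))\le C\lambda(v)(v+|J|)\ \text{ for all }J.
\end{equation}
In the first relation, a pair with $t-s>2t_0v$ occurs with probability $o(\lambda(v)|J|)$.

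The last lemma treats barriers in the shape of a staircase.

\begin{lem}\label{stair}
Fix $\vn\in(0,1]$ and define $u=v_0<v_1<\cdots$ by $m_{v_k}^2=m_u^2+2k\vn$. Let $x_0\le x_1\le\cdots\le\infty$ satisfy $\theta_{v_k}x_k\ge\vn/2$, and put
$$U=\bigcup_{k\ge0}\{Q(x_k)>v_k\},\qquad \Sigma=(1-e^{-\vn})\sum_{k\ge0}F(v_k,x_k).$$
Then $\PP(U)\sim1-e^{-\Sigma}$ as $u\to\infty$, uniformly in $T$ and $(x_k)$.
\end{lem}

\prooflem{stair} We may assume $\Sigma<\infty$. Otherwise replace $x_k$ by $\min(x_k,Rv_k^2)$. This shrinks $U$, and by Fatou's lemma a large $R=R(u)$ gives a finite sum larger than $u$.

Write $m=m_u$, $m_k=m_{v_k}$, $n=\lceil m\rceil$ and $t_*=u^K$. By \eqref{deriv}, $v_{k+1}-v_k\sim\vn/\theta_{v_k}$ uniformly in $k$, and $v_n\sim u$. By Lemma \ref{onelevel} a) and \eqref{psi}, for every fixed $C$,
\begin{equation}\label{negl}
\Sigma\ge c_1\Psi(m),\qquad \sum_{k\ge n}m_k^C\Psi(m_k)=o(\Psi(m)).
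\end{equation}

\emph{Step 1: early ruin.} Let $\bar x=\infty$ if $T\le t_*$, and $\bar x=ct_*$ otherwise. Put $x_k'=\min(x_k,\bar x)$ and
$$U^e=\bigcup_{k\ge0}\{Q(x_k')>v_k\},\qquad \Sigma^e=(1-e^{-\vn})\sum_{k<n}F(v_k,x_k').$$
We claim that $\PP(U^e)\sim\Sigma^e\to0$. Let $A_k=\{v_k<Q(x_k')\le v_{k+1}\}$. Lemma \ref{onelevel} b), c) gives $\sum_{k<n}\PP(A_k)\sim\Sigma^e\to0$ and $\PP(Q(\bar x)>v_n)=o(\Psi(m))$. On $\{Q(\bar x)\le v_n\}$ we have $U^e=\bigcup_{k<n}A_k$, as one sees by taking the largest $k$ with $Q(x_k')>v_k$.

Suppose that $A_k$ and $A_l$ both occur, with $k<l$. Then $Q(x_l')>Q(x_k')>u$, so $W_1$ exceeds $u$ at two different values of $I$, both at most $\bar x$. By \eqref{obs} there are crossings $(s,t)$ and $(s',t')$ of the level $u$ with $t<s'$. By \eqref{trunc} we may assume $t'\le\min(T,2t_*)$. By Lemma \ref{bounds} a), c), such a pair exists with probability at most $m^C\Psi(m)e^{-c_1\log^2m}$. The difference $\sum_{k<n}\PP(A_k)-\PP(\bigcup_{k<n}A_k)$ is at most $n$ times this bound. As $\Sigma^e\ge c_1\Psi(m)$, the claim follows.

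If $x_k\le\bar x$ for all $k$, the lemma follows from this claim and \eqref{negl}. Assume from now on that $T>t_*$ and that $k_*=\min\{k:x_k>ct_*\}$ exists. Then $m\asymp u^{1-H}$.

\emph{Step 2: blocks.} For $k\ge k_*$ put $T_k=\min(T,x_k/c)>t_*$ and $\lambda_k=\lambda(v_k)$. Sums over $k$ now start at $k_*$. We have $\lambda_{k+1}\sim e^{-\vn}\lambda_k$ and, for each fixed power, $v_k^C\lambda_k\le m_k^{C'}\Psi(m_k)$.

Relation \eqref{Flong} applies to $F(v_k,x_k)$ if $T_k\ge v_k^2$, and to $F(v_k,\bar x)$ if $k<n$. If $T_k<v_k^2$, then $k\ge n$, and such terms are negligible by Lemma \ref{onelevel} b) and \eqref{negl}. The same holds for the terms of $\Sigma$ with $n\le k<k_*$ and for $\sum_{k\ge n}\lambda_kv_k^K$. Since $v_k^{K-1}=o(t_*)$ for $k<n$, we obtain
\begin{equation}\label{book}
\Sigma=\Sigma^e+\sum_k(\lambda_k-\lambda_{k+1})(T_k-t_*)+o(\Sigma),\qquad \sum_k\lambda_k\Big(\frac{T_k}u+v_k^{K-1}\Big)=o(\Sigma).
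\end{equation}
Let $a_{k_*-1}=(1+2/u)t_*$ and $a_k=\max(a_{k_*-1},(1-2/u)T_k)$. Fill $[a_{k-1},a_k]$ from the left with as many pairs as fit, each pair being a gap of length $v_k^{K-2}$ followed by a \emph{block} of length $v_k^{K-1}$. These blocks receive the level $v_k$. List all blocks from left to right as $J_1,J_2,\dots$, with levels $w_1\le w_2\le\cdots$. Put $p_j=\lambda(w_j)|J_j|$ and $\Sigma^l=\sum_jp_j$. Summation by parts gives
$$\sum_k\lambda_k(a_k-a_{k-1})=\sum_k(\lambda_k-\lambda_{k+1})(a_k-a_{k_*-1}),$$
and $a_k-a_{k_*-1}$ differs from $T_k-t_*$ by at most $4T_k/u$. Hence \eqref{book} yields
\begin{equation}\label{split}
\Sigma=\Sigma^e+\Sigma^l+o(\Sigma).
\end{equation}
Let $D_j=\{(s,t):s\in J_j,\ 0\le t-s\le2t_0w_j\}$ and
$$B_j(z)=\Big\{\sup_{D_j}\,(Y(t)-Y(s))>w_j+z/w_j\Big\},\qquad U^l=\bigcup_{j\ge1}B_j(0).$$
We have $w_j^{K-1}\le T$ and $\theta_{w_j}/w_j\to0$. So \eqref{AJ} gives $\PP(B_j(z))\sim p_j$ uniformly in $j$ and $|z|\le2$. Also $\sup_jp_j\to0$.

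\emph{Step 3: reduction to the blocks.} Let $\Omega_0=\{|X(t)|\le c\max(t,t_*)/u\text{ for all }t\ge0\}$. Self-similarity and the Borell--TIS inequality give $\PP(\Omega_0^c)\le e^{-u^2}=o(\Psi(m))$. On $\Omega_0$ we have $|I(t)-ct|\le c\max(t,t_*)/u$ for all $t$.

If $(s,t)\in D_j$ and $w_j=v_k$, then $t_*\le t\le(1-1/u)T_k$. So $t\le T$, and $I(t)\le x_k$ on $\Omega_0$. Thus $U^l\cap\Omega_0\subset U$.

Conversely, suppose that $\Omega_0$ and $U\setminus U^e$ occur. Taking for $s$ the minimizer of $Y$ on $[0,t]$, we find $k\ge k_*$ and $s\le t\le T$ with
$$Y(t)-Y(s)>v_k,\qquad (1-1/u)t_*\le s\le(1+2/u)T_k.$$
We may assume $v_k\le\sqrt T$, since $\PP(Q(\infty)>\sqrt T)=o(\Psi(m))$ for finite $T$ by Lemma \ref{onelevel} b). If $s\notin[a_{k_*-1},a_k]$, then $s$ lies in one of two intervals of length at most $4T_k/u$. Otherwise $s\in[a_{l-1},a_l]$ for some $l\le k$, and the increment exceeds $v_l$. In that case either $U^l$ occurs, or $s$ lies in a gap or in the unfilled remainder, or $s$ lies in a block and $t-s>2t_0v_l$. By \eqref{AJ} the exceptional cases have total probability at most $C\sum_k\lambda_k(T_k/u+v_k^{K-1})+o(\Sigma^l)$. Hence
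\begin{equation}\label{reduce}
\PP(U)=\PP(U^e\cup U^l)+o(\Sigma),\qquad \PP(U)\ge\PP(U^l)-o(1).
\end{equation}

\emph{Step 4: decoupling.} Add the block $J_0=[0,a_{k_*-1}]$ with level $w_0=u$, and define $D_0$ and $B_0(z)$ as above. By Lemma \ref{bounds} a) and the properties of $\Omega_0$, $\PP(U^e\setminus B_0(0))=o(\Psi(m))$. By \eqref{AJ}, $\PP(B_0(-2))\to0$.

Let $\zeta(s,t)=X(t)-X(s)$. For $0\le i<j$, $p\in D_i$ and $p'\in D_j$, \eqref{cov} gives
\begin{equation}\label{cross}
|\EE\zeta(p)\zeta(p')|\le(2t_0w_j)^2(w_j^{K-2}/2)^{2H-2}\le Cw_j^{-6}\le w_i^{-2}w_j^{-2}.
\end{equation}
Let $\zeta^*$ have the law of $\zeta$ on each $D_j$ and be independent across the $D_j$. Let $\NN,\NN_0,\NN_1,\dots$ be further independent $N(0,1)$ variables. We apply Slepian's inequality to two pairs of fields, given on $D_j$, $j\ge1$, by
$$\big(\zeta+w_j^{-2}\NN_j,\ \ \zeta^*+w_j^{-2}\NN\big)\qquad\text{and}\qquad\big(\zeta^*+w_j^{-2}\NN_j,\ \ \zeta+w_j^{-2}\NN\big).$$
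In each pair the covariances agree within every $D_j$, and by \eqref{cross} the first field has the smaller covariances between different $D_j$. If $|\NN|\le u$ and $|\NN_j|\le w_j$ for all $j$, the added terms are at most $1/w_j$ in absolute value. Therefore
\begin{equation}\label{sandwich}
1-\prod_{j\ge1}\big(1-\PP(B_j(2))\big)-e_u\le\PP(U^l)\le1-\prod_{j\ge1}\big(1-\PP(B_j(-2))\big)+e_u,
\end{equation}
where $e_u=2\Psi(u)+2\sum_{j\ge1}\Psi(w_j)=o(\Psi(m))+o(\Sigma^l)$. The same holds for any subfamily of blocks.

If $\Sigma\to\infty$, then $\Sigma^l\to\infty$ by \eqref{split}. Apply \eqref{sandwich} to a subfamily with $\sum p_j\in[R,R+1]$. By \eqref{reduce}, $\liminf\PP(U)\ge1-e^{-R}$ for every $R$, as required.

Now let $\Sigma$ be bounded. Then \eqref{sandwich} gives $\PP(U^l)=1-e^{-\Sigma^l}+o(\Sigma)$. Consider the field equal to $\zeta+w_0^{-2}\NN_0$ on $D_0$ and to $\zeta+w_j^{-2}\NN_1$ on $D_j$, $j\ge1$. Compare it with the field in which $\zeta|_{D_0}$ is replaced by an independent copy and both $\NN_0,\NN_1$ by $\NN$. The laws on $D_0$ and on $\bigcup_{j\ge1}D_j$ are unchanged, and the covariances between these two sets increase. By Slepian's inequality and inclusion--exclusion, the probability of an exceedance on both sets does not decrease. Thus
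$$\PP(B_0(0)\cap U^l)\le\PP(B_0(-2))\sum_{j\ge1}\PP(B_j(-2))+6\Psi(u)=o(\Sigma).$$
Combining this with Step 1, \eqref{reduce} and \eqref{split}, and using $\Sigma^e\to0$, we get
$$\PP(U)=\Sigma^e+1-e^{-\Sigma^l}+o(\Sigma)=1-e^{-\Sigma}+o(\Sigma).$$
The lemma follows. \QED

\prooftheo{main} Fix $\vn\in(0,1]$, take $v_k$ as in Lemma \ref{stair} and put $x_k=\gi(v_k-u)$ for $k\ge1$. If $Q(x_k)>v_k$, then $W_1(t)>v_k\ge u+g(I(t))$ for some $t\le T$, so ruin occurs. Conversely, if ruin occurs at $t$ and $v_{k-1}<W_1(t)\le v_k$, then $I(t)\le x_k$. Hence
$$\PP\Big(\bigcup_{k\ge1}\{Q(x_k)>v_k\}\Big)\le\psi_{\gamma,T}(u)\le\PP\Big(\bigcup_{k\ge1}\{Q(x_k)>v_{k-1}\}\Big).$$
Since $x_k\ge v_k-v_{k-1}\sim\vn/\theta_{v_k}$, Lemma \ref{stair} applies to both sides, with initial levels $v_1$ and $u$. The corresponding sums are
$$\Sigma_-=(1-e^{-\vn})\sum_{k\ge1}F(v_k,x_k),\qquad \Sigma_+=(1-e^{-\vn})\sum_{k\ge1}F(v_{k-1},x_k)=e^\vn\Sigma_-(1+o(1)).$$
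By Lemma \ref{onelevel} c), d), uniformly in $k\ge1$,
\begin{align*}
\int_{v_{k-1}}^{v_k}\theta_vF(v,\gi(v-u))dv&\le(1+o(1))(1-e^{-\vn})F(v_{k-1},x_k),\\
\int_{v_k}^{v_{k+1}}\theta_vF(v,\gi(v-u))dv&\ge(1+o(1))(1-e^{-\vn})F(v_k,x_k).
\end{align*}
Thus $(1+o(1))\Sigma_-\le\Lambda_{\gamma,T}(u)\le(1+o(1))e^\vn\Sigma_-$. As $1-e^{-zs}\le z(1-e^{-s})$ for $z\ge1$, the ratio of $\psi_{\gamma,T}(u)$ to $1-e^{-\Lambda_{\gamma,T}(u)}$ lies between $e^{-\vn}+o(1)$ and $e^\vn+o(1)$, uniformly in $\gamma$ and $T$. Let $\vn\to0$. \QED

\prooftheo{equiv} Let $\theta=\theta_u$, $x(z)=\gi(z/\theta)$ and $F_1=F(u,x(1))$. In case i) we have $z\le\theta x(z)\le z/(1-\gamma^*)$. In case ii) we have $\theta\to0$ and $\gi(z)\sim(z/b)^{1/\rho}$ as $z\to\infty$. In both cases $x(z)\le Cz^Cx(1)$ for $z\ge1$, and $F_1\le m_u^C\Psi(m_u)$. We first show that
\begin{equation}\label{simple}
\psi_{\gamma,T}(u)\sim\Lambda_{\gamma,T}(u)\sim\int_0^\infty e^{-z}F(u,x(z))dz.
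\end{equation}
The letters a)--d) now refer to Lemma \ref{onelevel}. By a) and d), the last integral is of order $F_1$, and $z\notin[1/R,R]$ contributes $o_R(1)F_1$. In $\Lambda_{\gamma,T}(u)$ substitute $v=u+z/\theta$. By c), the two integrands are equivalent on $[1/R,R]$. By c) and d), the range $z<1/R$ contributes $O(F_1/R)$.

For the remaining range take the levels $v_k$ with $\vn=1$, and $x_k=\gi(v_k-u)$. By \eqref{deriv},
$$\theta(v_k-u)\le m_u^2\big((1+2k/m_u^2)^{1/(2-2H)}-1\big)\le Ck^C.$$
Since $x_k\ge v_{j+1}-v_j$ for all $j<k$, we may apply c) at each of these levels. Together with a) and d) this gives
$$\int_{v_{k-1}}^{v_k}\theta_vF(v,\gi(v-u))dv\le CF(v_k,x_k)\le Ce^{-k/2}F(u,x_k)\le Ce^{-k/2}k^CF_1.$$
So $z>R$ contributes $o_R(1)F_1$. This proves the second relation in \eqref{simple} and shows that $\Lambda_{\gamma,T}(u)\to0$. The first relation follows from Theorem \ref{main}.

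i) Since $h\asymp1$, we have $\PI(\mu,y)\le Cy^{1/(2H)}$ for $y\ge1$. Thus \eqref{Floc} and \eqref{simple} give
$$\frac{\psi_{\gamma,T}(u)}{F_0(u)}\sim\int_0^\infty e^{-z}\,\EE\big(e^{M_\mu};\ \theta g(M_\mu/\theta)\le z\big)dz=\EE e^{M_\mu-\theta g(M_\mu/\theta)}=\EE e^{\theta\bar\gamma(M_\mu/\theta)}.$$
The choice $\gamma\equiv0$ shows that $\psi_{0,T}(u)\sim F_0(u)$, and \eqref{eq1} follows.

ii) For $T=\infty$ we have $\mu=0$ and $F(u,x)=\HH(0,\theta x)\Delta^{-1}\sigma_u(x)F_0(u)$. For $z\in[1/R,R]$ we have $x(z)\sim(z/(b\theta))^{1/\rho}$ and $\theta x(z)\to\infty$, so $\HH(0,\theta x(z))\to\HH_{2H}$. The other values of $z$ carry a fraction $o_R(1)$ of the integral in \eqref{eq2}, because $\sigma_u$ is increasing and $\sigma_u(zx)\le Cz^C\sigma_u(x)$ for $z\ge1$. This proves the first relation in \eqref{eq2}.

Finally, $\theta$ is a multiple of $u^{1-2H}$, so $x=(z/(b\theta))^{1/\rho}$ is a multiple of $u^{(2H-1)/\rho}$. If $\rho>2H-1$, then $x/u\to0$ and $\sigma_u(x)\sim\Delta(\theta x)^{1/(2H)}$. If $\rho<2H-1$, then $x/u\to\infty$ and $\sigma_u(x)\sim x/c$. By dominated convergence the middle term of \eqref{eq2} is equivalent, respectively, to
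$$\HH_{2H}\,\Gamma\Big(1+\frac1{2H\rho}\Big)(b\theta^{1-\rho})^{-1/(2H\rho)}\qquad\text{and}\qquad\frac{\HH_{2H}}{c\Delta}\,\Gamma\Big(1+\frac1\rho\Big)(b\theta)^{-1/\rho}.$$
If $\rho=2H-1$, it is a constant multiple of $u/\Delta$. In each case the exponent of $u$ is $\alpha$. \QED

\section{Appendix: Auxiliary Facts on Gaussian Fields}

We use Dudley's entropy bound and the Borell--TIS inequality in their standard forms; see \cite{AT,Pit}. Slepian's inequality is used as follows. If two separable centered Gaussian fields have equal variances and the covariances of the first do not exceed those of the second, then the first is at least as likely to exceed a given continuous threshold function somewhere.

Let $J,J'$ be intervals at distance $z>0$. The covariance of the increments of $X$ over them is $H(2H-1)\int_J\int_{J'}|s-t|^{2H-2}dsdt$. Its absolute value is therefore at most
\begin{equation}\label{cov}
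|J|\,|J'|\,z^{2H-2}.
\end{equation}
The hazard rate of the normal law is increasing and lies between $b$ and $2b$ at $b\ge1$. Hence
\begin{equation}\label{psi}
\Psi(\sqrt{b^2+z^2})\le e^{-z^2/2}\Psi(b),\qquad \Psi(b-z)\le e^{2bz}\Psi(b),\qquad b\ge1,\ z\ge0.
\end{equation}
The next two lemmas are standard. We include their short proofs.

\begin{lem}\label{A1}
Let $m\ge1$ and let $\zeta$ be a centered continuous Gaussian field on a compact set $D\subset\mathbb R^n$, $n\le4$, of diameter at most $C_0m^{-1/H}$. Suppose that $\EE\zeta(p)^2\le1$ and $\EE(\zeta(p)-\zeta(p'))^2\le C_0|p-p'|^{2H}$. Then $\PP(\sup_D\zeta>b)\le C\Psi(b)$ for $1\le b\le C_0m$, where $C$ depends only on $C_0$ and $H$.
\end{lem}

\prooflem{A1} We may assume that $\zeta(p_0)$ has positive variance for some $p_0$. Let $\NN$ be its standardization and write $\zeta(p)=\beta(p)\NN+\chi(p)$, with $\chi$ independent of $\NN$. Then $|\beta|\le1$, $\chi(p_0)=0$, and $\chi$ obeys the same increment bound. Put $Z=\sup_D\chi\ge0$. By Dudley's bound and the Borell--TIS inequality, $\EE e^{2C_0mZ}\le C$. By \eqref{psi},
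$$\PP(\sup_D\zeta>b)\le\PP(|\NN|+Z>b)\le2\EE\Psi(b-Z)\le2\Psi(b)\EE e^{2bZ},$$
which gives the claim. \QED

\begin{lem}\label{A2}
For $\mu\ge0$ and $S\in(0,\infty]$, the distribution function of $\sup_{0\le s\le S}(\sqrt2X(s)-s^{2H}-\mu s)$ is positive and continuous on $(0,\infty)$.
\end{lem}

\prooflem{A2} The process $X(s)/(1+s^{2H})$ is a centered Gaussian element of the separable Banach space $C_0[0,\infty)$. Every ball around the origin has positive probability, which gives positivity. Gaussian measures are log-concave \cite{Bo} and the supremum is a convex functional. So the distribution function is log-concave, and hence continuous on $(0,\infty)$. \QED

\begin{thebibliography}{99}\small
\bibitem{AT} R.J. Adler and J.E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{ABBR} H. Albrecher, S. Borst, O. Boxma and J. Resing. The tax identity in risk theory -- a simple proof and an extension. \emph{Insurance Math. Econom.} 44, 2009.
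\bibitem{AH} H. Albrecher and C. Hipp. Lundberg's risk process with tax. \emph{Bl. DGVFM} 28, 2007.
\bibitem{ALW} D. Al Ghanim, R. Loeffen and A.R. Watson. The equivalence of two tax processes. arXiv:1811.01664.
\bibitem{BL} L. Bai and P. Liu. Drawdown and drawup for fractional Brownian motion with trend. arXiv:1801.10598.
\bibitem{Bo} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{BPP} P. Boulongne, D. Pierre-Loti-Viaud and V.I. Piterbarg. On average losses in the ruin problem with fractional Brownian motion as input. \emph{Extremes} 12, 2009.
\bibitem{DHL} K. D\c ebicki, E. Hashorva and P. Liu. Extremes of $\gamma$-reflected Gaussian processes with stationary increments. \emph{ESAIM Probab. Stat.} 21, 2017. arXiv:1511.09234.
\bibitem{DK} K. D\c ebicki and K.M. Kosi\'nski. An Erd\H os--R\'ev\'esz type law of the iterated logarithm for reflected fractional Brownian motion. \emph{Extremes} 20, 2017.
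\bibitem{DL} K. D\c ebicki and P. Liu. Extremes of nonstationary Gaussian fluid queues. arXiv:1702.03143.
\bibitem{Gr} P. Griffin. General tax structures for a L\'evy insurance risk process under the Cram\'er condition. arXiv:1806.06274.
\bibitem{HJP} E. Hashorva, L. Ji and V.I. Piterbarg. On the supremum of $\gamma$-reflected processes with fractional Brownian motion as input. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{HP99} J. H\"usler and V.I. Piterbarg. Extremes of a certain class of Gaussian processes. \emph{Stochastic Process. Appl.} 83, 1999.
\bibitem{HP04} J. H\"usler and V.I. Piterbarg. Limit theorem for maximum of the storage process with fractional Brownian motion as input. \emph{Stochastic Process. Appl.} 114, 2004.
\bibitem{KZ} A.E. Kyprianou and X. Zhou. General tax structures and the L\'evy insurance risk model. \emph{J. Appl. Probab.} 46, 2009.
\bibitem{Le} J.P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.} 5, 1977.
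\bibitem{LHJ} P. Liu, E. Hashorva and L. Ji. On the $\gamma$-reflected processes with fBm input. arXiv:1402.2628.
\bibitem{MY} Y. Mittal and D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1975.
\bibitem{Mu} S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{Pit} V.I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. AMS, 1996.
\bibitem{Pi01} V.I. Piterbarg. Large deviations of a storage process with fractional Brownian motion as input. \emph{Extremes} 4, 2001.
\end{thebibliography}

\end{document}
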